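# Online Convex Optimization with Energy Harvesting and a Battery of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats a device that divides harvested energy among $n$ subsystems using a battery of given capacity $B$. Energy arrivals are bounded and i.i.d. with an unknown law. An adversary fixes a sequence of convex Lipschitz losses in advance, and each is revealed in full after the corresponding decision. Prior algorithms obtain $O(\sqrt T)$ regret by letting the battery grow like $\sqrt T$. Here $B$ is arbitrary, and the benchmark is the optimal long-run performance of a controller that has the same battery and knows the arrival law and the average loss function. The proposed algorithm has expected regret $O(\sqrt{T\log(n+1)}+\sqrt T\log T)$, with no dependence on $B$. The first term is unavoidable, and regret can be linear if the losses may react to past arrivals. A second, computationally inefficient algorithm gives $O(\sqrt{T\log T})$ regret, again with no dependence on $B$, for networks of equal batteries with integer energy, finitely many observed events and actions, and arbitrary bounded losses fixed in advance.

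**Key words:** online learning; energy harvesting; power control; Markov decision processes

## 1 INTRODUCTION

Consider a device that runs on harvested energy for $T$ slots. On slot $t$ it receives a random amount $E_t$ and picks a vector $X_t$ of allocations to $n$ subsystems. It then learns a convex function $L_t$ and pays $L_t(X_t)$. Its battery starts at $B_0=0$ and imposes

$$\|X_t\|_1\le B_{t-1}+E_t,\qquad B_t=\min\{B_{t-1}+E_t-\|X_t\|_1,\;B\}.\tag{1}$$

Building on Yu and Neely [2], Asgari and Neely [1] obtain $O(\sqrt{T\log n})$ regret for this problem when $B$ is of order $\sqrt T$. Their comparator is a fixed decision that respects only the mean energy supply.

A physical battery does not grow with the time it is used. This paper asks whether a device can learn to make optimal use of the battery it has, and how the cost of learning depends on $B$. Three difficulties arise:

- The optimal controller is a feedback policy that solves a dynamic program on a continuous state space.
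- Changing policy can require moving the battery level by order $B$, so each change can be expensive.
- The arrival law is unknown, and the battery accumulates errors in its estimate.

The answer is that, up to a logarithmic factor, learning the optimal policy costs no more than learning a fixed decision with no battery constraint. This holds uniformly over $B\ge0$.

### 1.1 Why the benchmark must have a battery: An example

Let $n=1$, let $E_t$ be a fair coin on $\{0,1\}$, and let every loss be $(1/2-x)^+$. The fixed decision $x=1/2$ respects the mean supply and loses nothing. A real device loses at least $1/2$ in every run of $\lceil 2B\rceil+1$ slots without arrivals. For fixed $B$, every algorithm therefore has linear regret against this comparator.

The benchmark of this paper removes exactly the long-run loss that the hardware forces. It is the optimal value of the classical power control problem. For a transmitter with constant loss $-\log(1+x)$, its negative is this model's version of the optimal online throughput studied in [3].

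### 1.2 Why batteries of medium size are difficult

For $B$ between a constant and $\sqrt T$, tuning the bound of [1] gives regret $O(\sqrt{T\log n}+T/B)$. Alternatively, one can treat policies as experts and pay $B$ for each switch [13, 16]. That gives order $\sqrt{BT}$, even for two policies. At $B=T^{1/3}$ both bounds are of order $T^{2/3}$. The results below show that this peak is not a property of the problem.

### 1.3 Related work

Power control with a stationary objective is treated in [3, 4, 5]. Learning versions with stochastic rewards appear in [7, 8]. The closest work is [1], which allows adversarial losses and introduces the amplitude and direction components extended here. For $B$ of order $\sqrt T$, its bound avoids the $\sqrt T\log T$ term, and its model permits adaptive adversaries.

Online Markov decision processes use stationary policies as comparators [9, 10]. For example, [10] obtains $\tilde O(\tau+\sqrt{\tau T})$ regret with known transitions when all policies mix in time $\tau$. A battery needs order $B$ slots to fill, and some battery policies do not mix at all.

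Online control [12] also competes with policies. Xu [13] reduces it to learning with switching costs, with bounds that depend on the cost of moving between trajectories. Storage with leakage and adversarial arrivals is studied in [14, 15]. There the comparators are linear in past arrivals, the capacity never binds, and the minimax regret grows polynomially with the retention time.

Several tools below are borrowed:

- Entropy regularization of occupation measures comes from [10, 11].
- Coupling successive distributions to limit switches is as in [16].
- Two-rate policies that steer a buffer toward its center appear in [5, 6].
- Independence of sequential ranks is classical and underlies conformal prediction [18].
- Section 6 uses the play operator of hysteresis theory [21]. Other ways of absorbing switching costs into regret appear in [17].

### 1.4 Contributions

Theorem 5.3 is the main result. For bounded i.i.d. arrivals and convex Lipschitz losses fixed in advance, it bounds the regret against the optimal policy with no dependence on the capacity. It needs no mixing, smoothness or density assumption. Corollary 5.4 deduces that one algorithm attains, up to the same additive error, the best tradeoff between battery size and fixed-decision regret for every arrival law and every convex class of such losses.

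The key step is Theorem 4.1: some nearly optimal policy releases energy at a rate whose mean absolute deviation is only $\tilde O(1/B+1/\sqrt T)$. A regularizer adapted to this fact offsets the cost of changing policy.

Theorem 6.2 uses a different mechanism to remove the dependence on capacity for several equal batteries with finitely many events and actions. It allows observed channel states and nonconvex losses.

## 2 PROBLEM FORMULATION

### 2.1 Assumptions

Choose the energy unit so that $E_t\in[0,1]$ and the per-slot limit satisfies $0<A_{max}\le1$. Decisions lie in

$$\mathcal X=\{x\in[0,\infty)^n:\|x\|_1\le A_{max}\}.$$

The arrivals are i.i.d. with unknown law $P$, and $E_t$ is seen before $X_t$ is chosen. The capacity $B\ge0$ is known.

A loss is *admissible* if it is convex on $\mathcal X$ and has at every point a subgradient with $\|\nabla L(x)\|_\infty\le G$, where $G$ is known. Such a loss is $G$-Lipschitz in $\|\cdot\|_1$. The admissible losses $L_1,\dots,L_T$ are fixed before slot 1. After slot $t$ the controller can evaluate $L_t$ and these subgradients anywhere.

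Logarithms are natural. Dividing the losses by $G$, we take $G=1$ in the algorithm and proofs.

### 2.2 The benchmark

For one loss $L$, let $J_N(L)$ be the infimum of $\sum_{t=1}^N\mathbb E[L(X_t)]$ over all causal, possibly randomized policies that obey (1) and start empty. These policies may be designed with knowledge of $L$ and $P$.

Extra stored energy never makes a decision infeasible, so policies can be concatenated. Hence $J_{N+M}\le J_N+J_M$, and we can define

$$\rho_B(L)=\lim_{N\to\infty}\frac{J_N(L)}N=\inf_N\frac{J_N(L)}N.\tag{2}$$

With $\bar L=\frac1T\sum_tL_t$, define

$$Regret(T)=\sum_{t=1}^T\mathbb E[L_t(X_t)]-T\rho_B(\bar L).\tag{3}$$

This dominates the regret against every causal policy in steady state, even one chosen with knowledge of all the losses. Indeed, suppose a policy's decision has the same law $\nu$ on every slot. Its expected total loss is $T\int\bar L\,d\nu$. By Lemma 3.2 below, imitating it from an empty battery costs at most $B$ more over any horizon. Thus $\rho_B(\bar L)\le\int\bar L\,d\nu$.

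Two further facts are needed. First, $\rho_B$ is an infimum of linear functionals of $L$, so it is concave. If the horizon is cut into intervals, (3) is therefore at most the sum of the interval regrets, each defined with its own average loss. Second, Jensen's inequality gives

$$\rho_B(L)\ge\rho_{fix}(L):=\min\{L(x):x\in\mathcal X,\ \|x\|_1\le\mathbb E[E_1]\}.\tag{4}$$

The benchmark of [1] is $T\rho_{fix}(\bar L)$.

### 2.3 Limits on any algorithm

**Proposition 2.1.** *Let $A_{max}=1$.*

*(a) There is an absolute constant $c>0$ such that, for all $B\ge0$, $n\ge2$ and $T\ge\log n$, every algorithm has $Regret(T)\ge c\sqrt{T\log n}$ on some instance.*

*(b) Suppose $L_t$ may depend on $E_1,\dots,E_{t-1}$. There is an instance with $n=1$ and $B=1/2$ on which every algorithm has expected regret at least $T/96$ whenever 3 divides $T$.*

*Proof.* (a) This is the usual construction for experts [19]. Let $E_t=1$ and $L_t(x)=-\sum_i\xi_t(i)x(i)$ with independent random signs. Every algorithm has expected loss zero, while $T\rho_B(\bar L)\le-\max_i\sum_t\xi_t(i)$. The expected maximum of these $n$ random walks is at least $c\sqrt{T\log n}$.

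(b) Take the arrivals and the loss $L$ of Section 1.1. After slot 1, the policy that spends $1/2$ whenever possible falls short only if $E_{t-1}=E_t=0$. So $\rho_B(L)\le1/8$.

Cut time into blocks with positions $j=0,1,2$. At position $j$ use the loss $2^{j-2}L$ if no energy arrived earlier in the block, and zero otherwise. The expected sum of the multipliers is $3/4$, so the expected benchmark is at most $3/32$ per block.

Condition on the earlier blocks and the algorithm's random seed. Let $x_0,x_1,x_2$ be its decisions if the block has no arrivals. They sum to at most $1/2$. Its expected loss in the block is thus at least

$$\sum_{j=0}^2 2^{-(j+1)}\,2^{j-2}\,(1/2-x_j)\ge1/8.$$

The difference is $1/32$ per block. □

## 3 ALGORITHM

### 3.1 Frames and synthetic arrivals

For laws $P,P'$ on $[0,1]$ with distribution functions $F_P,F_{P'}$, the Wasserstein distance is

$$W(P,P')=\int_0^1|F_P-F_{P'}|=\int_0^1|F_P^{-1}-F_{P'}^{-1}|.$$

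It equals $\mathbb E|Y-Y'|$ under the quantile coupling of $Y\sim P$ and $Y'\sim P'$. The empirical law $P_j$ of $j$ samples has $\mathrm{Var}\,F_{P_j}(z)\le1/(4j)$, so

$$\mathbb E\,W(P,P_j)\le\frac1{2\sqrt j}.\tag{5}$$

The algorithm plays $X_1=0$. For $H=1,2,4,\dots$, *frame $H$* consists of slots $H+1,\dots,2H$. Learning restarts in each frame. From now on, fix a frame and renumber its slots $t=1,\dots,h$, where $h<H$ only if the horizon cuts the frame short. Expectations are conditional on earlier frames unless stated otherwise. Put

$$K=\lceil\sqrt H\rceil,\quad\Lambda=1+\log K,\quad C=\frac{\lfloor K\min\{B,K\}\rfloor}K,\quad\delta=\min\Big\{1,\frac{8\Lambda}C\Big\},$$

with $\delta=1$ if $C=0$. Then $C\le\min\{B,K\}$ and $C\delta\le8\Lambda$.

Let $\mathcal G=\{0,1/K,\dots,1\}$. Let $\hat P$ be the empirical law of the $H$ arrivals before the frame, each rounded down to $\mathcal G$. Write $\mu$ for its mean and $w=W(P,\hat P)$. Averaging over earlier frames, (5) gives $\mathbb E[w]\le3/(2\sqrt H)$.

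The real arrivals are converted into exact samples from $\hat P$ as follows. Give each arrival an independent uniform label to break ties. Let $R_t$ be the rank of $E_t$ among $E_1,\dots,E_t$, counted from the smallest. With fresh uniform variables $\xi_t$ on $(0,1)$, set

$$U_t=(R_t-\xi_t)/t,\qquad\hat E_t=F_{\hat P}^{-1}(U_t).\tag{6}$$

**Lemma 3.1.** *The $\hat E_t$ are i.i.d. with law $\hat P$, and $\sum_{t=1}^h\mathbb E|\hat E_t-E_t|\le Hw+\sqrt H$.*

*Proof.* The ordering of the labeled arrivals is a uniform permutation. Permutations correspond bijectively to vectors $(R_1,\dots,R_h)\in\prod_t\{1,\dots,t\}$. So the ranks are independent and uniform, and the $U_t$ are i.i.d. uniform on $(0,1)$.

Let $P_t$ be the empirical law of $E_1,\dots,E_t$. Then $E_t=F_{P_t}^{-1}(U_t)$. Given the unordered set of the first $t$ labeled arrivals, $R_t$ is still uniform, so $U_t$ is independent of $P_t$. Hence

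$$\mathbb E|\hat E_t-E_t|=\mathbb E\,W(\hat P,P_t)\le w+\frac1{2\sqrt t}.$$

Summing over $t$ completes the proof. □

### 3.2 Flow, amplitude and direction components

The algorithm simulates a virtual battery with levels in $\mathcal B=\{0,1/K,\dots,C\}$. A triple $(b,e,a)$ records its level, its arrival and its *release*, meaning all energy that is spent or discarded. Let

$$\mathcal S=\{(b,e,a)\in\mathcal B\times\mathcal G\times\mathcal G:b+e-a\in\mathcal B\}.$$

A *flow* is a probability vector $q$ on $\mathcal S$ under which:

- $e$ has law $\hat P$ and is independent of $b$;
- $b+e-a$ has the same law as $b$.

Both conditions are linear in $q$, so the flows form a polytope $\mathcal Q$. It contains the flow with $b=0$ and $a=e$. Every flow has $\mathbb E_q[a]=\mu$. The *flat* flows are

$$\mathcal Q_\delta=\{q\in\mathcal Q:\mathbb E_q|a-\mu|\le\delta\}.$$

Theorem 4.1 shows that this set is nonempty.

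Below, *Hedge* means exponential weights on $N$ experts with a uniform start and rate $R^{-1}\sqrt{8\log N/H}$, where losses lie in an interval of length $R$. Over at most $H$ slots its regret is at most $R\sqrt{(H/2)\log N}$ [19, Theorem 2.2]. The algorithm has three components.

**Direction.** For each $a\in\mathcal G$, the set $\mathcal X(a)=\{x\in\mathcal X:\|x\|_1\le a\}$ is the convex hull of $n+1$ points. Run Hedge on these points and let $x_t(a)$ be their weighted average. Point $v$ receives the loss $\nabla L_t(x_t(a))^\top v\in[-1,1]$. Define $c_t(a)=L_t(x_t(a))$.

**Amplitude.** Keep a law $p_t$ on $\mathcal G$. Let $\alpha_t$ be the law of the release $a$ under the current flow $q_t$. Define the *price*

$$\phi_t(a)=\int_\mu^a\mathrm{sign}\big(F_{\alpha_t}(z)-F_{p_t}(z)\big)\,dz.$$

Integration by parts gives the identity below, and the inequality is immediate:

$$\langle\phi_t,p_t-\alpha_t\rangle=W(p_t,\alpha_t),\qquad|\phi_t(a)|\le|a-\mu|.\tag{7}$$

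Update $p_t$ by Hedge with losses $c_t(a)+\phi_t(a)-L_t(0)\in[-2,2]$.

**Flow.** For $q\in\mathcal Q_\delta$ define

$$y^q(b,e,a)=\frac{q(b,e,a)}2\Big(1+\frac{|a-\mu|}\delta\Big),\qquad\Psi(q)=\sum_{\mathcal S}y^q\log y^q,$$

and choose

$$q_t=\arg\min_{q\in\mathcal Q_\delta}\Big\{\sqrt H\,\Psi(q)-\sum_{s<t}\mathbb E_q[\phi_s(a)]\Big\}.\tag{8}$$

### 3.3 Algorithm specification

Write $\mathrm{TV}$ for total variation distance. A maximal coupling of two laws is one in which the variables differ with probability equal to that distance.

> **Algorithm 1 (one frame).** Draw $b_1$ from the level marginal of $q_1$. On each slot $t$:
>
> 1. Observe $E_t$ and form $\hat E_t$ by (6).
> 2. Draw $a_t$ from $q_t(\cdot\mid b_t,\hat E_t)$. Put $b_t'=b_t+\hat E_t-a_t$.
> 3. Draw $A_t$ given $a_t$ from the quantile coupling of $\alpha_t$ and $p_t$.
> 4. Play $X_t=x_t(A_t)$ if (1) allows it. Otherwise scale this vector down to norm $B_{t-1}+E_t$ and play the result.
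> 5. Observe $L_t$ and update the three components.
> 6. Draw $b_{t+1}$ given $b_t'$ from a maximal coupling of the level marginals of $q_t$ and $q_{t+1}$.

All draws use fresh randomness. The direction component uses $O(\sqrt H)$ loss and subgradient queries and $O(n\sqrt H)$ operations per slot. Problem (8) is a convex program with $O(H^2)$ variables, whatever the values of $n$ and $B$. The analysis takes its solution to be exact.

### 3.4 Tracking a reference level

The next lemma is an elementary estimate for reflected sequences. It says that each unit of discrepancy between two batteries is paid for only once.

**Lemma 3.2.** *Let a battery of capacity $M$ start at $\beta_0\in[0,M]$ and face arrivals $e_t\ge0$ and requests $r_t\ge0$. Its level and shortfall are*

$$\beta_t=\min\{(\beta_{t-1}+e_t-r_t)^+,M\},\qquad s_t=(r_t-\beta_{t-1}-e_t)^+.$$

*For every reference sequence $z_0,\dots,z_N\in[0,M]$,*

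$$\sum_{t=1}^Ns_t\le z_0+\sum_{t=1}^N(r_t-e_t+z_t-z_{t-1})^+.$$

*Proof.* Let $d_t=(z_t-\beta_t)^+$ and $y=\beta_{t-1}+e_t-r_t$. If $y>M$, then $d_t+s_t=0$. Otherwise $d_t+s_t=(z_t-y)^+$. In both cases

$$d_t+s_t\le d_{t-1}+(r_t-e_t+z_t-z_{t-1})^+.$$

Sum over $t$ and use $d_0\le z_0$ and $d_N\ge0$. □

### 3.5 Algorithm intuition

Only a change of flow disturbs the law of the virtual level. The flow component sees the losses only through the price, and by (7) the price has mean absolute value at most $\delta$ under every flat flow.

The weights in $\Psi$ turn this bound on the mean into a bound on each coordinate. The flow therefore moves at speed $O(\delta/\sqrt H)$, while the other components may move at the usual speed. Each unit of movement costs at most $C$, and $C\delta\le8\Lambda$. It remains to show that little is lost by using only flat flows.

## 4 FLATTENING THEOREM

### 4.1 Flat flows suffice

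The proof is a dichotomy. A flow is either flat already, or its releases are spread enough that a two-rate policy does essentially as well.

**Theorem 4.1.** *Let $f:[0,1]\to\mathbb R$ be convex and 1-Lipschitz. For every $q\in\mathcal Q$ there is a $q'\in\mathcal Q_\delta$ with*

$$\mathbb E_{q'}[f(a)]\le\mathbb E_q[f(a)]+2/K.$$

*Proof.* If $q$ is flat, take $q'=q$. Otherwise $\delta<1$, so $\delta=8\Lambda/C\ge8/K$. Also

$$\mathbb E_q(a-\mu)^+=\mathbb E_q(\mu-a)^+>\delta/2,$$

so the interval $I=[\mu-\delta/2,\mu+\delta/2]$ lies in $[0,1]$.

*Step 1: a lower bound on the cost of $q$.* Put

$$\sigma=\mathbf 1\{a>\mu\}-\Pr\nolimits_q[a>\mu],\qquad\kappa=\frac{\delta}{2\,\mathbb E_q(a-\mu)^+}<1.$$

Then $|\sigma|\le1$, $\mathbb E_q\sigma=0$ and $\kappa\,\mathbb E_q[\sigma a]=\delta/2$. So $1\pm\kappa\sigma$ are probability densities relative to $q$, under which $a$ has means $\mu\pm\delta/2$.

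Let $\ell$ be the affine function that agrees with $f$ at the ends of $I$. Applying Jensen's inequality under each density and averaging gives

$$\ell(\mu)=\tfrac12f(\mu-\delta/2)+\tfrac12f(\mu+\delta/2)\le\mathbb E_q[f(a)].\tag{9}$$

*Step 2: the two-rate policy.* Since $\delta/4\ge2/K$, there are grid points $a_-<\mu<a_+$ with $\delta/4\le|a_\pm-\mu|\le\delta/2$. Feed a battery of capacity $C$ with i.i.d. arrivals of law $\hat P$. Request $r=a_+$ when $b\ge C/2$ and $r=a_-$ otherwise.

The release is the amount served plus any overflow. It lies in $\mathcal G$, because on a slot with overflow it equals $b+e-C\le1$. The level is a finite Markov chain, and any stationary law of this chain defines a flow $q'$.

*Step 3: the boundaries are rarely reached.* Let $z=b-C/2$, and let $z'$ be its next value. If $|z|\ge1$, then $|z'|\le|z|+\zeta$, where $\zeta=\mathrm{sign}(z)(e-r)$. Given $z$, the variable $\zeta$ lies in an interval of length 1 and has mean at most $-\delta/4$. Hoeffding's lemma gives

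$$\mathbb E[\exp(\delta\zeta)\mid z]\le\exp(-\delta^2/4+\delta^2/8)=\exp(-\delta^2/8).$$

If $|z|<1$, then $|z'|\le2$. So in steady state $V=\mathbb E\exp(\delta|z|)$ satisfies $V\le\exp(-\delta^2/8)V+\exp(2)$. Hence $V\le16\exp(2)/\delta^2$.

The release can differ from the request only if $|z|>C/2-1$. By Markov's inequality and $\delta C/2=4\Lambda$,

$$\Pr\nolimits_{q'}[a\notin I]\le\frac{16\exp(3-4\Lambda)}{\delta^2}\le\frac{16}{K^4}\cdot\frac{K^2}{64}\le\frac1K.$$

*Step 4: conclusion.* We have $\mathbb E_{q'}|a-\mu|\le\delta/2+1/K\le\delta$, so $q'$ is flat. Convexity gives $f\le\ell$ on $I$. Both functions are 1-Lipschitz, so $f\le\ell+2$ on $[0,1]$. Since $\mathbb E_{q'}[a]=\mu$, it follows that $\mathbb E_{q'}[f(a)]\le\ell(\mu)+2/K$. Now apply (9). □

### 4.2 Comparison with the benchmark

For an admissible $L$, define $f(a)=\min_{x\in\mathcal X(a)}L(x)$ on $[0,1]$. This function is convex and nonincreasing. Scaling a minimizer down shows that it is 1-Lipschitz.

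**Lemma 4.2.** *Some $q^*\in\mathcal Q_\delta$ satisfies $\mathbb E_{q^*}[f(a)]\le\rho_B(L)+w+8\Lambda/K$.*

*Proof.* There are two cases.

*Case 1: $B>K$.* Here $C=K$ and $\delta\le8\Lambda/K$. Every flat flow satisfies

$$\mathbb E_q[f(a)]\le f(\mu)+\delta\le f(\mathbb E[E_1])+w+\delta.$$

Since $f(\mathbb E[E_1])=\rho_{fix}(L)$, the claim follows from (4).

*Case 2: $B\le K$.* Here $B-C<1/K$. Take an $N$-slot policy with expected loss at most $J_N(L)+1$, decisions $X_t$ and levels $B_t$. Couple its arrivals with variables $e_t\sim\hat P$ so that the pairs $(E_t,e_t)$ are i.i.d., are independent of the policy's random seed, and satisfy $\mathbb E|E_t-e_t|=w$.

Feed an initially empty battery of capacity $C$ with arrivals $e_t$. Let its request $r_t$ be $\|X_t\|_1$ rounded down to $\mathcal G$. Denote its level, shortfall and release by $\beta_t$, $s_t$ and $a_t$. For $z_t=\min\{B_t,C\}$, equation (1) gives

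$$z_t-z_{t-1}\le B_t-B_{t-1}+1/K\le E_t-r_t+1/K.$$

So Lemma 3.2 yields $\sum_t\mathbb E[s_t]\le N(w+1/K)$. Also $a_t\ge\|X_t\|_1-1/K-s_t$, and thus $f(a_t)\le L(X_t)+1/K+s_t$. Therefore

$$\frac1N\sum_{t=1}^N\mathbb E[f(a_t)]\le\frac{J_N(L)+1}N+w+\frac2K.$$

Average the laws of $(\beta_{t-1},e_t,a_t)\in\mathcal S$ over $t$. The average satisfies the first flow condition exactly, because $e_t$ is independent of $\beta_{t-1}$. By telescoping, it satisfies the second within total variation $1/N$. A limit point as $N\to\infty$ is therefore a flow of cost at most $\rho_B(L)+w+2/K$. Theorem 4.1 replaces it by a flat flow at an additional cost of $2/K$. □

## 5 REGRET ANALYSIS

Let $L=\frac1h\sum_{t=1}^hL_t$ be the average loss of the frame, and take $f$ and $q^*$ from Section 4.2. The objects $x_t(\cdot),c_t,p_t,\phi_t,q_t$ depend only on $\hat P$ and the losses. Given the earlier frames, they are therefore deterministic. This is where the analysis needs the losses to be fixed in advance.

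### 5.1 Part 1: Learning

**Lemma 5.1.** *On every slot, $\mathrm{TV}(q_t,q_{t+1})\le2\delta/\sqrt H$. Moreover,*

$$\sum_{t=1}^h\big(\langle c_t,p_t\rangle+W(p_t,\alpha_t)\big)\le h\,\mathbb E_{q^*}[f(a)]+\sqrt{2H\log(n+1)}+12\Lambda\sqrt H.$$

*Proof.* We use the standard bound for following the regularized leader [20, Lemma 2.10 and Theorem 2.11]. Suppose the regularizer has weight $1/\eta$, is 1-strongly convex in $\|\cdot\|_1$, and varies by at most $R$ over a compact convex domain. Suppose the losses are linear with coefficients bounded in absolute value by $g$. Then successive iterates are within $\eta g$ in $\|\cdot\|_1$, and the regret is at most $R/\eta+\eta g^2h$.

Apply this to (8) in the variable $y^q$, with $\eta=1/\sqrt H$:

- Flatness gives $\|y^q\|_1\le1$. On such vectors negative entropy is 1-strongly convex, since $\sum_iv_i^2/y_i\ge\|v\|_1^2/\|y\|_1$.
- Since $|\mathcal S|\le(K+1)^4$, we can take $R=1+\log|\mathcal S|\le5\Lambda$.
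- The loss coefficients are $-2\phi_t(a)/(1+|a-\mu|/\delta)$. By (7) we can take $g=2\delta$.

Hence $\mathrm{TV}(q_t,q_{t+1})\le\|y^{q_t}-y^{q_{t+1}}\|_1\le2\delta/\sqrt H$. The regret of the flow component is at most $(5\Lambda+4)\sqrt H\le9\Lambda\sqrt H$.

The regret of the amplitude component is at most $4\sqrt{(H/2)\log(K+1)}\le3\Lambda\sqrt H$. Let $\alpha^*$ be the release law of $q^*$. Then

$$\begin{aligned}
\sum_t\big(\langle c_t,p_t\rangle+W(p_t,\alpha_t)\big)
&\overset{(a)}=\sum_t\langle c_t+\phi_t,p_t\rangle-\sum_t\langle\phi_t,\alpha_t\rangle\\
&\overset{(b)}\le\sum_t\langle c_t+\phi_t,\alpha^*\rangle-\sum_t\langle\phi_t,\alpha^*\rangle+12\Lambda\sqrt H\\
&\overset{(c)}\le h\langle f,\alpha^*\rangle+\sqrt{2H\log(n+1)}+12\Lambda\sqrt H,
\end{aligned}$$

where (a) is (7); (b) applies the two regret bounds above; and (c) cancels the prices and uses

$$\sum_tc_t(a)\le hf(a)+\sqrt{2H\log(n+1)}\qquad\forall a\in\mathcal G.$$

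This last inequality follows from convexity and the Hedge bound for the direction component. □

### 5.2 Part 2: Shortfall

Let $s_t=\|x_t(A_t)-X_t\|_1$ be the shortfall of the physical battery.

**Lemma 5.2.** *The amplitude $A_t$ has law $p_t$, and*

$$\sum_{t=1}^h\mathbb E[s_t]\le\sum_{t=1}^hW(p_t,\alpha_t)+Hw+19\Lambda\sqrt H.$$

*Proof.* Suppose $b_t$ has the level marginal of $q_t$, as it does for $t=1$. It is a function of earlier synthetic arrivals and the algorithm's earlier fresh draws. By Lemma 3.1 it is independent of $\hat E_t$.

The first flow condition now gives $(b_t,\hat E_t,a_t)\sim q_t$. The second shows that $b_t'$ has the law of $b_t$. Step 6 then gives $b_{t+1}$ the level marginal of $q_{t+1}$, which completes an induction. Consequently $A_t\sim p_t$ and $\mathbb E|A_t-a_t|=W(p_t,\alpha_t)$. By Lemma 5.1,

$$\mathbb E|b_{t+1}-b_t'|\le C\,\mathrm{TV}(q_t,q_{t+1})\le16\Lambda/\sqrt H.$$

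Apply Lemma 3.2 to the physical battery, with requests $r_t=\|x_t(A_t)\|_1\le A_t$ and reference $z_t=b_t'$, where $b_0'=b_1$. On every sample path,

$$r_t-E_t+b_t'-b_{t-1}'\le(A_t-a_t)+(\hat E_t-E_t)+(b_t-b_{t-1}').$$

Taking expectations and using Lemma 3.1,

$$\sum_t\mathbb E[s_t]\le C+\sum_tW(p_t,\alpha_t)+Hw+\sqrt H+16\Lambda\sqrt H.$$

Finally, $C\le K\le2\sqrt H$ and $\Lambda\ge1$. □

### 5.3 Combining Parts 1 and 2

**Theorem 5.3.** *For every capacity $B\ge0$, every i.i.d. arrival process on $[0,1]$, every $T\ge1$, and every sequence of admissible losses fixed in advance, Algorithm 1 obeys (1) on all sample paths and*

$$Regret(T)\le\mathcal R(T):=G\Big(5\sqrt{T\log(n+1)}+72\sqrt T\,(4+\log T)\Big).$$

*Proof.* The Lipschitz property gives $\mathbb E[L_t(X_t)]\le\langle c_t,p_t\rangle+\mathbb E[s_t]$. Applying Lemmas 5.2, 5.1 and 4.2 in turn, with $h/K\le\sqrt H$,

$$\sum_{t=1}^h\mathbb E[L_t(X_t)]-h\rho_B(L)\le\sqrt{2H\log(n+1)}+39\Lambda\sqrt H+2Hw.$$

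After averaging over earlier frames, the last term is at most $3\sqrt H$.

The initial slot has regret at most 1. By concavity of $\rho_B$, the total regret is at most 1 plus the sum of the frame regrets. The frames used have $H<T$, so $\sum_H\sqrt H\le3.42\sqrt T$ and $\Lambda\le1.7+\frac12\log T$. Substitution gives the claim. □

### 5.4 The tradeoff between battery size and regret

Define the *fixed-decision regret* as $\sum_t\mathbb E[L_t(X_t)]-T\rho_{fix}(\bar L)$. This is the measure used in [1].

**Corollary 5.4.** *Fix $B$, $P$ and a nonempty convex set $\mathcal L$ of admissible losses. Put*

$$\Delta=\sup_{L\in\mathcal L}\big(\rho_B(L)-\rho_{fix}(L)\big).$$

*Over sequences from $\mathcal L$ fixed in advance, every algorithm has worst-case fixed-decision regret at least $T\Delta$, even if it knows $P$ and $\mathcal L$. Algorithm 1 knows neither and achieves at most $T\Delta+\mathcal R(T)$.*

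*Proof.* On a constant sequence $L$, any algorithm is a causal policy. By (2) its expected loss is at least $T\rho_B(L)$, which gives the lower bound. The upper bound follows from Theorem 5.3, because $\bar L\in\mathcal L$. □

Up to $\mathcal R(T)$, choosing a battery for the adversarial learning problem is thus the same as choosing one for power control with a known loss and a known arrival law.

## 6 NETWORKS AND OBSERVED CHANNEL STATES

The flattening argument uses a single battery and convex losses. This section removes both restrictions when events and actions are finite in number.

### 6.1 Model

There are $m$ initially empty batteries, each of integer capacity $B\ge0$. An event $\omega_t$ from a set $\Omega$ of size $k$ is seen at the start of slot $t$. Events are i.i.d. with unknown law and may include channel states.

The event delivers energy $g(\omega_t)\in\{0,\dots,D\}^m$, where $D\ge1$. An action $x$ from a finite set $\mathcal A$ uses energy $u(x)\in\{0,\dots,D\}^m$. The maps $g$ and $u$ are known, and there is an idle action with $u=0$. Each battery obeys (1) with its own arrivals and usage.

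The losses $L_t:\Omega\times\mathcal A\to[0,1]$ are arbitrary, fixed in advance, and revealed in full after each slot. Define $\rho_B$ and regret as in (2) and (3), and put $d=k|\mathcal A|$.

Suppose a controller requests actions $x_t$ and idles whenever a request is unaffordable. Call such a slot a *failure*. By induction, each physical level is at least the level of the recursion in Lemma 3.2 with the same requests. By integrality, a failure therefore forces a shortfall of at least 1 in one of these $m$ recursions. So for any reference vectors $z_t\in[0,B]^m$,

$$\#\text{failures}\le\|z_0\|_1+\sum_t\big\|(u(x_t)-g(\omega_t)+z_t-z_{t-1})^+\big\|_1.\tag{10}$$

### 6.2 Exponential weights with hysteresis

The next lemma shows that letting a small share of the weight move freely pays for moving the rest.

**Lemma 6.1.** *Fix $\epsilon\in[0,1]$ and $\eta\in(0,1/4]$. There is a deterministic online rule that, for losses $\ell_t\in[0,1]^N$, produces probability vectors $p_t,v_t$ with $p_t\ge(1-\epsilon)v_t$ and*

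$$\sum_{t=1}^h\langle\ell_t,p_t\rangle+\frac\epsilon{16\eta}\sum_{t=1}^h\mathrm{TV}(v_t,v_{t+1})\le\min_i\sum_{t=1}^h\ell_t(i)+\frac{\log N}\eta+\frac{\eta h}2.$$

*Proof.* Let $\theta=\epsilon/4$. Keep numbers $S_i\in\mathbb R$ and $Y_i\in[-\theta,\theta]$, initially zero, and set

$$v_t(i)\propto\exp(S_i),\qquad p_t(i)\propto\exp(S_i+2Y_i).$$

Then $p_t\ge\exp(-4\theta)v_t\ge(1-\epsilon)v_t$.

After slot $t$, put $r_t(i)=\langle\ell_t,p_t\rangle-\ell_t(i)$ and update in two stages. First add $\eta r_t(i)$ to $Y_i$. Then clip $Y_i$ to $[-\theta,\theta]$, and add the signed amount removed, $\Delta_i$, to $S_i$. Thus $S_i+Y_i=\eta\sum_{s\le t}r_s(i)$. Consider the potential

$$\Phi=\sum_i\exp(S_i)\big(1+\exp(2Y_i)\big).$$

Under $p_t$, the variable $r_t$ has mean zero and range at most 1. By Hoeffding's lemma, the first stage raises $\log\Phi$ by at most $\eta^2/2$.

Perform the second stage continuously, transferring $\lambda\Delta_i$ from $Y_i$ to $S_i$ as $\lambda$ runs from 0 to 1. If $\Delta_i\ne0$, then $\mathrm{sign}(\Delta_i)Y_i\ge\theta$ throughout. Hence

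$$\frac{d\Phi}{d\lambda}=\sum_i\Delta_i\exp(S_i)\big(1-\exp(2Y_i)\big)\le-\theta\sum_i|\Delta_i|\exp(S_i).$$

Also $|Y_i|\le\theta+\eta\le1/2$, so $\Phi\le4\sum_i\exp(S_i)$. Along this path the vector $v\propto\exp(S)$ has derivative $v(i)(\Delta_i-\langle v,\Delta\rangle)$. Therefore

$$\frac{d\log\Phi}{d\lambda}\le-\frac\theta4\sum_iv(i)|\Delta_i|\le-\frac\theta4\cdot\frac12\Big\|\frac{dv}{d\lambda}\Big\|_1.$$

So the second stage lowers $\log\Phi$ by at least $(\epsilon/16)\mathrm{TV}(v_t,v_{t+1})$.

Initially $\Phi=2N$, and at all times $\Phi\ge2\exp(S_i+Y_i)$ for every $i$. Sum the changes of $\log\Phi$ and divide by $\eta$. □

### 6.3 Algorithm

Idle on slot 1 and use the frames of Section 3.1. Identify $\Omega$ with $\{1/k,\dots,1\}$, and let $\hat P$ be the unrounded empirical law of the events before the frame. Then $\mathbb E[w]\le1/(2\sqrt H)$.

Generate synthetic events $\hat\omega_t$ by (6). The proof of Lemma 3.1 applies unchanged. Distinct events are at least $1/k$ apart, so

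$$\mathcal M:=\sum_t\Pr[\hat\omega_t\ne\omega_t]\le k(Hw+\sqrt H).\tag{11}$$

A flow is now a law on triples $(b,\omega,x)$ with $b\in\{0,\dots,B\}^m$ and $u(x)\le b+g(\omega)$. Under it, $\omega\sim\hat P$ is independent of $b$, and the next level vector has the law of $b$. Its $(\omega,x)$ marginal $\nu$ satisfies $\mathbb E_\nu[g(\omega)-u(x)]\ge0$ in each coordinate.

Choose flows $q^1,\dots,q^N$ whose marginals $\nu^i$ form a $1/H$-net, in $\|\cdot\|_1$, of all flow marginals. The volume bound in $\mathbb R^d$ allows $\log N\le\Gamma:=d\log(3H)$. If $\Gamma>H$, idle for the whole frame. Otherwise put

$$\eta=\frac{\sqrt{\Gamma/H}}{4mD},\qquad C=\min\Big\{B,\frac1{16m\eta}\Big\},\qquad\epsilon=16mC\eta.$$

Run Lemma 6.1 with $\ell_t(i)=\langle L_t,\nu^i\rangle$. When $\epsilon>0$, write $p_t=(1-\epsilon)v_t+\epsilon\tilde v_t$, where $\tilde v_t$ is a probability vector. One coin toss selects a mode for the entire frame:

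- **Tracking mode** (probability $1-\epsilon$). Simulate the flows $\sum_iv_t(i)q^i$ on the synthetic events, with the initialization and Steps 2 and 6 of Algorithm 1. Request the action drawn.
- **Memoryless mode** (probability $\epsilon$). On each slot, draw the request afresh from the conditional law of $x$ given $\hat\omega_t$ under $\sum_i\tilde v_t(i)\nu^i$.

The net can be exponential in $d$ and the flows exponential in $m$, so no claim of computational efficiency is made.

### 6.4 Regret bound

**Theorem 6.2.** *In the model of Section 6.1, for every integer $B\ge0$, this algorithm satisfies*

$$Regret(T)\le30\,mD\Big(\sqrt{dT\log(3T)}+k\sqrt T\Big).$$

*Proof.* A frame with $\Gamma>H$ has regret at most $H\le\sqrt{\Gamma H}$. Consider any other frame, with average loss $L$.

*The benchmark.* Take a nearly optimal policy for $L$ over a long horizon. Couple its events, independently across slots, with events of law $\hat P$ that differ from them with probability at most $kw$. Request its actions in a system driven by the coupled events.

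By (10), with the policy's own levels as reference, the failures number at most $mD$ times the mismatches. The two losses agree on every slot with neither a mismatch nor a failure. Averaging over time and taking a limit point, as in Lemma 4.2, gives a flow of cost at most $\rho_B(L)+(mD+1)kw$. By the choice of the net,

$$\min_i\sum_t\ell_t(i)\le h\rho_B(L)+(mD+1)kHw+1.\tag{12}$$

*Tracking mode.* This mode can occur only if $C=B$. The induction of Lemma 5.2 shows that the simulated triple has law $\sum_iv_t(i)q^i$. The virtual level jumps between slots with probability at most $\mathrm{TV}(v_t,v_{t+1})$. So (10) bounds the expected number of failures by

$$mC+mC\sum_t\mathrm{TV}(v_t,v_{t+1})+mD\mathcal M.$$

*Memoryless mode.* This mode can occur only if $C>0$. Fix a battery, and let $Z_t$ be its coordinate of $g(\hat\omega_t)-u(x_t)$. The $Z_t$ are independent, with $\mathbb E[Z_t]\ge0$ and $|Z_t|\le D$.

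Let $z_0=0$, let $z_t$ be the projection of $z_{t-1}+Z_t$ onto $[0,C]$, and let $s_t=(-z_{t-1}-Z_t)^+$. Then

$$(C-z_t)^2+2Cs_t\le(C-z_{t-1}-Z_t)^2.$$

Taking expectations and summing gives $2C\sum_t\mathbb E[s_t]\le C^2+HD^2$. With these references, (10) bounds the expected number of failures by

$$\frac{mC}2+\frac{mHD^2}{2C}+mD\mathcal M.$$

*Combining the modes.* Averaged over the coin, $(\hat\omega_t,x_t)$ has law $\sum_ip_t(i)\nu^i$. Each mismatch or failure adds at most 1 to the loss. Since $\epsilon mHD^2/(2C)=8m^2D^2\eta H$ when $C>0$, the expected loss of the frame is at most

$$\sum_t\langle\ell_t,p_t\rangle+mC\sum_t\mathrm{TV}(v_t,v_{t+1})+mC+8m^2D^2\eta H+(mD+1)\mathcal M.$$

Because $mC=\epsilon/(16\eta)$, Lemma 6.1 bounds the first two terms together. Use (11) and (12), and average over earlier frames. The frame regret is at most

$$\frac\Gamma\eta+\frac{\eta H}2+\frac1{16\eta}+8m^2D^2\eta H+1+2(mD+1)k\sqrt H\le8mD\sqrt{\Gamma H}+4mDk\sqrt H.$$

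Sum over frames as in Theorem 5.3. □

## 7 CONCLUSION

With bounded i.i.d. arrivals and convex Lipschitz losses fixed in advance, a device can match the optimal steady-state policy for its own battery with regret $O(\sqrt{T\log(n+1)}+\sqrt T\log T)$, whatever the capacity. The capacity determines the best attainable performance, but it does not enter the bound on the cost of learning it. The same independence holds for networks of equal batteries with finitely many events and actions.

This paper does not determine whether the $\sqrt T\log T$ term can be reduced to $\sqrt T$. Arrivals that are correlated over time, networks with unequal batteries, and an efficient network algorithm are also left open.
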